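# The Harmonic Mean Beyond Independence: Simple Regret of Linear Bandits under Arbitrarily Correlated Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao et al. (2026) bounded the simple regret of a $d$-dimensional heteroscedastic linear bandit in terms of $\sum_t\sigma_t^{-2}$ with its $\tilde O(d)$ largest terms removed. We ask what replaces this trimmed harmonic sum when the noise is Gaussian with an arbitrary covariance $\Sigma$ across rounds. It splits into two quantities, which coincide for independent noise.

If $\Sigma$ is revealed as the rounds are played, the rate is $d/\sqrt{H_k}$, where $H_k$ is the trace of $\Sigma^{-1}$ without its $k$ largest eigenvalues. If $\Sigma$ is known in advance, the rate is $d/\sqrt{S_k}$, where $S_k$ is the least harmonic sum of an *independent* noise dominated by $\Sigma$, up to a correction of rank $k$. The second rate can be polynomially faster in the horizon. In both cases we prove upper bounds for every compact action set with $k=\tilde O(d)$, losing at most a factor of order $\log d$, and lower bounds for every $\Sigma$ with $k=\lfloor d/2\rfloor$. With $k=O(d^2/\varepsilon^3)$, the second upper bound becomes $(1+\varepsilon)d/\sqrt{S_k}$. The usual gain for small action sets does not extend to $S_k$: a bandit with only $d$ arms can force regret $\Omega(d/\sqrt{S_k})$.

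## 1 Introduction

Variance-aware guarantees for linear bandits have mostly been stated through the total variance $\sum_t\sigma_t^2$ (Zhou et al., 2021). For a fixed action set, Zhao et al. (2026) obtained the sharper simple regret bound

$$\tilde O\Big(d\Big[\sum_{t=1}^T\sigma_t^{-2}-\sum_{i=1}^{\tilde O(d)}[\sigma^{(i)}]^{-2}\Big]^{-1/2}\Big),$$

where $\sigma^{(i)}$ is the $i$-th smallest noise level. For a finite action set $\mathcal A$, they improved the factor $d$ to $\sqrt{d\log|\mathcal A|}$.

This formula gives each round a precision, discards the best few rounds, and adds up the rest. Neither step has an obvious meaning when disturbances are shared between rounds. Two very noisy rewards may have an almost noiseless difference, and the value of that difference depends on both actions. This leads to the following question.

> *What becomes of the trimmed harmonic sum when the noise is correlated across rounds?*

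For a noise covariance $\Sigma\succ0$, define

$$H_k=\sum_{i>k}\lambda_i(\Sigma^{-1}),\qquad S_k=\inf\big\{\operatorname{tr}D:\ \Sigma^{-1}\preceq D+L,\ D\succeq0\text{ diagonal},\ L\succeq0,\ \operatorname{rank}L\le k\big\}.$$

In particular, $S_0=\inf\{\sum_t\sigma_t^{-2}:\operatorname{diag}(\sigma_t^2)\preceq\Sigma\}$ is the harmonic sum of the hardest independent noise that can be split off from $\Sigma$. Our contributions are the following.

- **Known covariance.** On every compact action set, a fixed design has simple regret $O(d\log(2d)/\sqrt{S_k})$ with $k=\tilde O(d)$. It has regret at most $(1+\varepsilon)d/\sqrt{S_k}$ with $k=O(d^2/\varepsilon^3)$. For the underlying design problem, the constant $d$ is exact on every full-dimensional action set.
- **Revealed covariance.** If the covariance is disclosed only after each pull, both bounds of Zhao et al. hold with $H_k$ in place of their trimmed sum.
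- **Lower bounds for every covariance.** Adaptive algorithms cannot beat $d/\sqrt{S_{\lfloor d/2\rfloor}}$ and $d/\sqrt{H_{\lfloor d/2\rfloor}}$ in the respective protocols.
- **No gain from few actions.** There are covariances under which a $d$-armed bandit is as hard as the hardest $d$-dimensional action set.

**Table 1.** Simple regret, omitting constants and truncation at one.

| Result | Noise | Upper bound | Trimming $k$ | Lower bound |
|---|---|---|---|---|
| VAEE (Zhao et al.) | Uncorrelated | $\tilde O(d/\sqrt{H_k})$ | $\tilde O(d)$ | $d/\sqrt{H_0}$ |
| VAGD (Zhao et al.) | Uncorrelated | $\sqrt{d\log\lvert\mathcal A\rvert/H_k}$ | $\tilde O(d)$ | – |
| Theorems 5.1, 6.1 | Any $\Sigma$, revealed | $\sqrt{d\min\{d,\log\lvert\mathcal A\rvert\}/H_k}+\delta$ | $d\log^2(d/\delta)$ | $d/\sqrt{H_{\lfloor d/2\rfloor}}$ (ball) |
| Theorems 4.1(a), 6.1 | Any $\Sigma$, known | $d\log d/\sqrt{S_k}$ | $d\log^2d$ | $d/\sqrt{S_{\lfloor d/2\rfloor}}$ (ball) |
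| Theorems 4.1(b), 6.3 | Any $\Sigma$, known | $d/\sqrt{S_k}$ | $d^2$ | $d/\sqrt{S_k}$ ($d$ arms, some $\Sigma$) |

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues, $\mathbf 1$ for the all-ones vector, and $g$ for a standard Gaussian vector. The letters $c,C$ denote positive universal constants that may change between occurrences.

## 2 Related Work

**Bandits with heteroscedastic or dependent noise.** The closest work is Zhao et al. (2026), whose noise is a sub-Gaussian martingale difference sequence. Abélès et al. (2025) allow mixing noise and bound cumulative regret, paying a factor that depends on the mixing time. We assume Gaussian noise but no mixing or stationarity, and dependence can improve the rate. Gaussian width as a design criterion for independent noise appears in Katz-Samuels et al. (2020) and Maiti et al. (2026).

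**Experimental design.** Exact designs for autoregressive errors are classical (Kiefer and Wynn, 1984). For $\mathcal A=\{\pm1\}$ without trimming, our design problem is to maximize $x^\top\Sigma^{-1}x$ over sign vectors. Its value is at least $(2/\pi)S_0$ by the little Grothendieck inequality (Nesterov, 1998), which Bhat et al. (2020) used for A/B testing. Theorem 4.1(b) extends this inequality, after trimming, to every action set in every dimension. Guo et al. (2025) generate treatments from correlated Gaussians to balance covariates. Allen-Zhu et al. (2021) round fractional designs when information is additive over rounds, which fails here.

**Convex geometry.** Our weights are a trimmed variant of Lewis weights (Lewis, 1978; Cohen and Peng, 2015). We also use Lewis's determinant argument for the Gaussian $\ell$-norm and Milman's concentration-and-net argument (see Pisier, 1989). Part (a) of Theorem 4.1 uses recent estimates for non-symmetric convex bodies (Bizeul and Klartag, 2025; Bizeul, 2026).

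## 3 Preliminaries

Let $\mathcal A$ be a compact subset of the unit ball of $\mathbb R^d$, and let $\|\theta^*\|\le1$. In round $t\in[T]$, the learner chooses $a_t\in\mathcal A$ and observes $r_t=\langle\theta^*,a_t\rangle+\eta_t$. After round $T$ it recommends $\hat a\in\mathcal A$. Its simple regret is

$$\mathrm{SR}(T)=\mathbb E\big[\max_{a\in\mathcal A}\langle\theta^*,a-\hat a\rangle\big].$$

**Assumption 3.1.** The noise vector is $\eta\sim N(0,\Sigma)$ with $\Sigma\succ0$, independent of the learner's random seed.

Under *known covariance*, $\Sigma$ is given before round one. Under *revealed covariance*, the entries $(\Sigma_{ts})_{s\le t}$ are given after $a_t$ is chosen. The latter extends the protocol of Zhao et al.

Put $P=\Sigma^{-1}$. For any $W\succeq0$, define $H_k(W)$ and $S_k(W)$ as above with $W$ in place of $P$. Suppose $W\preceq W'+L$, where $W',L\succeq0$ and $\operatorname{rank}L\le j$. Weyl's inequality and the definition give

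$$H_{k+j}(W)\le H_k(W'),\qquad S_{k+j}(W)\le S_k(W').\tag{1}$$

If every row of $Y$ has norm at most one, then $\operatorname{tr}(Y^\top DY)\le\operatorname{tr}D$ for diagonal $D\succeq0$. Hence

$$H_k(Y^\top PY)\le S_k.\tag{2}$$

Taking $Y=I$ in (2) and $D=\lambda_{k+1}(P)I$ in the definition yields $H_k\le S_k\le T\lambda_{k+1}(P)$. For diagonal $\Sigma$, both $H_k$ and $S_k$ equal $\sum_t\sigma_t^{-2}-\sum_{i\le k}[\sigma^{(i)}]^{-2}$.

**The estimator.** Fix $1\le m<T$. Let $P^\circ=P-P\mathbf 1\mathbf 1^\top P/(\mathbf 1^\top P\mathbf 1)$, and obtain $W$ by capping the eigenvalues of $P^\circ$ at $\lambda_m(P^\circ)$. Then

$$0\preceq W\preceq P,\qquad\ker W=\operatorname{span}(\mathbf 1),\qquad\operatorname{tr}W\ge m\|W\|,\qquad\operatorname{rank}(P-W)\le m.\tag{3}$$

For a design $X$ with rows $a_t^\top$, we use

$$V=X^\top WX,\qquad\hat\theta=V^{-1}X^\top Wr,\qquad\hat a\in\arg\max_{a\in\mathcal A}\langle\hat\theta,a\rangle.\tag{4}$$

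Since $W\mathbf 1=0$, this rule ignores a common shift of the rewards. We can therefore run it in any affine coordinates on the affine hull of $\mathcal A$. Our upper bounds are monotone in the dimension, so in proving them we assume that $K=\operatorname{conv}\mathcal A$ has nonempty interior. Define

$$h(y)=\max_{a\in\mathcal A}\langle a,y\rangle,\qquad\omega(V)=\mathbb E\,h(V^{-1/2}g),$$

with $\omega(V)=\infty$ for singular $V$. By Jensen's inequality, $\omega$ is nonincreasing in the semidefinite order. The value $\omega(X^\top WX)$ does not depend on the affine coordinates.

## 4 Linear Bandits with Known Covariance

### 4.1 Case Study on a Window of Cancelling Noise

Let $\xi_t$ be independent standard Gaussians. Set $\eta_t=\xi_t-\xi_{t-1}$ for $t\le w$, and $\eta_t=\xi_t$ afterwards. Every variance is 1 or 2, so the harmonic sum of the variances is of order $T$.

The window's precision matrix has eigenvalues $\mu_i=[4\sin^2(i\pi/(2w+2))]^{-1}\asymp(w/i)^2$. Its unit eigenvectors have entries bounded by $\sqrt{2/w}$. For $2\le2k\le w\le T/2$, it follows that

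$$H_k\asymp T+w^2/k,\qquad S_k\asymp T+w^3/k^2.$$

For the upper bound on $S_k$, take $D_{tt}=\mu_{k+1}$ in the window and $D_{tt}=1$ elsewhere. For the lower bound, use $S_k\ge H_k$ and apply (2) to the window's top $2k$ eigenvectors, scaled by $\sqrt{w/(4k)}$.

Now fix $d\ge2$ and take $w\asymp T^{2/3}$. The variances suggest the rate $T^{-1/2}$. Our theorems show that the minimax rate with known covariance is $T^{-1}$. If each $\eta_t$ is multiplied by a sign disclosed only after the pull, the rate is $T^{-2/3}$ up to logarithms.

### 4.2 Design by Correlated Instruments

To exploit correlations, the actions must follow directions of $\mathbb R^T$ in which the noise is small. Algorithm 1 draws Gaussian vectors $g_1,\dots,g_T$ that follow such directions and matches the actions to them.

> **Algorithm 1: Correlated Instrument Design.** Input: $\mathcal A,\Sigma,m,\varepsilon$.
> 1. Form $W$ as in (3), and compute $\Phi$ and $p$ from Lemma B.1.
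> 2. Draw standard Gaussian vectors $g_t\in\mathbb R^d$ with $\mathbb E g_sg_t^\top=\Phi_{st}(\Phi_{ss}\Phi_{tt})^{-1/2}I$.
> 3. Choose $x_t\in K$ so that $\sum_tp_tg_tx_t^\top$ is large in every direction (Lemma B.3).
> 4. Round the points $x_t$ to actions $a_t\in\mathcal A$ (Lemma B.4).
> 5. Pull $a_1,\dots,a_T$ and recommend by (4).

Steps 2–4 use no rewards, so they are repeated until the conclusions of the lemmas hold.

### 4.3 Theoretical Results

**Theorem 4.1 (Simple regret with known covariance).** For every $\mathcal A$ and $\Sigma$, suitable parameters in Algorithm 1 give the following bounds whenever $T>k$.

(a) For $k=2\lceil Cd\log^2(2d)\rceil$,
$$\mathrm{SR}(T)\le\omega(V)\le\frac{Cd\log(2d)}{\sqrt{S_k}}.$$

(b) For $\varepsilon\in(0,1]$ and $k=2\lceil Cd^2/\varepsilon^3\rceil$,
$$\mathrm{SR}(T)\le\omega(V)\le\frac{(1+\varepsilon)d}{\sqrt{S_k}}.$$

**Proposition 4.2 (The constant is exact for every action set).** Let $\mathcal A$ affinely span $\mathbb R^d$. For every $k$ and $\varepsilon\in(0,1)$, there are $T$ and $\Sigma$ such that every design $X\in K^T$ satisfies $\omega(X^\top PX)\ge(1-\varepsilon)d/\sqrt{S_k}$.

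**Remark 4.3.** Since $\omega(X^\top PX)\le\omega(V)$, these two results resemble the Kiefer–Wolfowitz theorem: the worst-case value of the design problem is $d$, whatever the action set. For $\mathcal A=\{\pm1\}$ we have $\omega(V)=\sqrt{2/(\pi V)}$, which recovers the constant $2/\pi$. Proposition 4.2 concerns the width of fixed designs. Regret lower bounds for adaptive algorithms are in Section 6.

## 5 Linear Bandits with Revealed Covariance

Without advance knowledge of $\Sigma$, we sample independently and use the covariance only for estimation.

> **Algorithm 2: Independent G-Optimal Sampling.** Input: $\mathcal A,m$.
> 1. Pull $a_1,\dots,a_T$ independently from the design $\rho$ of Lemma A.2.
> 2. After round $T$, form $W$ and recommend by (4), or arbitrarily if $V$ is singular.

**Theorem 5.1 (Simple regret with revealed covariance).** Let $\delta\in(0,1/2]$ and $m=\lceil Cd\log^2(2d/\delta)\rceil<T$. Algorithm 2 satisfies

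$$\mathrm{SR}(T)\le2\sqrt{\frac{d\min\{d,\log|\mathcal A|\}}{H_m}}+2\delta.$$

## 6 Lower Bounds

**Theorem 6.1 (Lower bounds for every covariance).** Let $\mathcal A$ be the unit ball and $k=\lfloor d/2\rfloor$. Fix any $\Sigma\succ0$ and any algorithm, possibly adaptive and randomized.

(a) With known covariance, some $\|\theta^*\|\le1$ forces $\mathrm{SR}(T)\ge c\min\{1,d/\sqrt{S_k}\}$.

(b) With revealed covariance, there are $\|\theta^*\|\le1$ and a diagonal sign matrix $E$ such that the covariance $E\Sigma E$ forces $\mathrm{SR}(T)\ge c\min\{1,d/\sqrt{H_k}\}$.

**Remark 6.2.** Replacing $\Sigma$ by $E\Sigma E$ changes no $H_j$ or $S_j$. Thus hiding only the signs of the correlations removes the benefit of advance knowledge.

The upper and lower bounds use different trimming levels. They match, up to $\log(2d)$ in Theorem 4.1(a) and up to constants and $\delta$ otherwise, whenever the extra trimming retains a constant fraction of the sum. Otherwise a gap remains, as it does between the bounds of Zhao et al., whose lower bound has no trimming.

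**Theorem 6.3 (Few actions do not help).** Let $d\ge16$, $k\ge1$, $T\ge Cdk$ and $\mathcal A=\{e_1,\dots,e_d\}$. There is a covariance with $S_0\le CS_k$ such that every algorithm that knows it has

$$\sup_{\|\theta^*\|\le1}\mathrm{SR}(T)\ge\frac{cd}{\sqrt{S_k}}.$$

**Remark 6.4.** For $k\ge Cd^2$, this matches Theorem 4.1(b) up to a constant. With independent noise, the same action set admits regret $O(\sqrt{d\log d/S_k})$. Of the two bounds of Zhao et al., the general one therefore extends to $S_k$, while the finite-action one can fail by a factor of order $\sqrt{d/\log d}$.

## 7 Conclusion and Future Work

Under correlated Gaussian noise, the trimmed harmonic sum becomes $H_k$ when the covariance is revealed and $S_k$ when it is known. We have not closed the gap between the trimming levels $d/2$ and $O(d\log^2d)$. We also do not know whether the logarithm in Theorem 4.1(a) is needed. Cumulative regret, and covariances that must be learned from the rewards, are left for future work.

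## A Auxiliary Lemmas

**Lemma A.1.** For a fixed design with $V\succ0$, rule (4) has $\mathrm{SR}(T)\le\omega(V)$.

*Proof.* From $0\preceq W\preceq\Sigma^{-1}$ we get $W\Sigma W\preceq W$. So $z=\hat\theta-\theta^*$ is a centered Gaussian with covariance at most $V^{-1}$. For an optimal action $a^*$,

$$\langle\theta^*,a^*-\hat a\rangle\le\langle z,\hat a-a^*\rangle\le h(z)-\langle z,a^*\rangle.$$

Take expectations. ∎

**Lemma A.2 (Kiefer and Wolfowitz, 1960).** There is a distribution $\rho$ on $\mathcal A$, with mean $\bar a$ and covariance $\Gamma\succ0$, such that $(a-\bar a)^\top\Gamma^{-1}(a-\bar a)\le d$ for all $a\in K$.

This is the usual theorem applied to $\{(1,a):a\in\mathcal A\}\subset\mathbb R^{d+1}$.

**Lemma A.3 (Matrix Bernstein; Tropp, 2012).** Let $Y_t$ be independent centered matrices of a common size at most $d\times d$, with $\|Y_t\|\le R$. Suppose $\|\sum_t\mathbb EY_tY_t^\top\|\le v$ and $\|\sum_t\mathbb EY_t^\top Y_t\|\le v$. Then

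$$\mathbb P\Big(\Big\|\sum_tY_t\Big\|\ge s\Big)\le2d\exp\Big(-\frac{s^2}{2v+2Rs/3}\Big).$$

Write $\|Y\|_{L^q}=(\mathbb E\|Y\|^q)^{1/q}$. Integrating the tail gives $\|\sum_tY_t\|_{L^q}\le C(\sqrt{vq}+Rq)$ for $q\ge\log(4d)$.

**Lemma A.4.** Let $X$ have independent centered rows $x_t^\top$ with covariance $I_d$ and $\|x_t\|^2\le8d$. Let $\delta\in(0,1/2]$, and let $0\preceq A\preceq I$ have trace $n\ge Cd\log^2(2d/\delta)$. Then $X^\top AX\succeq(n/2)I$ with probability at least $1-\delta$.

*Proof.* Put $q=\log(2d/\delta)$ and $b=dq^2$. Split $A=A_0+A_1$ into its diagonal and off-diagonal parts. Define

$$\alpha=\|X^\top AX-nI\|_{L^q},\qquad\alpha_0=\|X^\top A_0X-nI\|_{L^q}.$$

Lemma A.3 with $R=8d$ and $v=8dn$ gives $\alpha_0\le C(\sqrt{nb}+b)$.

Let $B$ be a fixed matrix of the same size as $X$, with rows $b_t^\top$. The terms of $X^\top B=\sum_tx_tb_t^\top$ have norm at most $\sqrt{8d}\|B\|$, and both variance parameters are at most $d\|B\|^2$. Hence $\|X^\top B\|_{L^q}\le C\sqrt b\,\|B\|$.

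Let $X'$ be an independent copy of $X$. Decoupling (Vershynin, 2018, Section 6.1) gives

$$\|X^\top A_1X\|_{L^q}\le4\|X^\top A_1X'\|_{L^q}\le C\sqrt b\,\|A_1X'\|_{L^q}.$$

Since $A^2\preceq A$ and $A_0^2\preceq A_0$, we have $\|A_1X'\|\le\|X'^\top AX'\|^{1/2}+\|X'^\top A_0X'\|^{1/2}$. Therefore

$$\alpha\le\alpha_0+C\sqrt b\,\big(\sqrt{n+\alpha}+\sqrt{n+\alpha_0}\big).$$

This implies $\alpha\le C(\sqrt{nb}+b)\le n/(2e)$. By Markov's inequality, the deviation exceeds $n/2$ with probability at most $e^{-q}\le\delta$. ∎

## B Proof of Theorem 4.1

Throughout, $\varepsilon\in(0,1/4]$ and $W$ satisfies (3). We first convert a large value of $S_m(W)$ into many directions of high precision. We then build a design in $K$ and round it to $\mathcal A$.

**Lemma B.1 (Trimmed weights).** Suppose $s=S_m(W)>0$. There is a matrix $0\preceq\Phi\preceq I$, with $n=\operatorname{tr}\Phi\ge m$ and $p_t=\Phi_{tt}/n>0$, such that

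$$W\succeq(1-\varepsilon)s\,\operatorname{diag}(p)^{1/2}\,\Pi_\Phi\,\operatorname{diag}(p)^{1/2}.$$

Here $\Pi_\Phi$ is the orthogonal projection onto the range of $\Phi$.

*Proof.* Let $\phi$ equal 0 on $(-\infty,1-\varepsilon]$, equal 1 on $[1,\infty)$, and be linear in between. Put $\psi(x)=\int_0^x\phi(y)\,dy/y$ and $\tau=s/m$. For positive diagonal $D$, let $W_D=D^{-1/2}WD^{-1/2}$ and

$$F(D)=\operatorname{tr}D/\tau+\operatorname{tr}\psi(W_D).$$

Both terms are nonnegative and continuously differentiable. By (3), $W_{tt}>0$, and $\|W_D\|\ge W_{tt}/D_{tt}$. So $F\to\infty$ if any $D_{tt}$ tends to $0$ or $\infty$, and $F$ has a minimizer $D$.

The derivative of $W_D$ in $\log D_{tt}$ is $-\frac12(e_te_t^\top W_D+W_De_te_t^\top)$. Stationarity therefore reads

$$D_{tt}=\tau\Phi_{tt},\qquad\text{where }\Phi=W_D\psi'(W_D)=\phi(W_D).$$

In particular, $D=\tau n\operatorname{diag}(p)$.

Each eigenvalue of $W_D$ above one contributes one to $n$. Thus $W\preceq D+L$ for some $L\succeq0$ of rank at most $n$. If $n<m$, this would give $s\le\operatorname{tr}D=\tau n<s$. Hence $n\ge m$ and $\tau n\ge s$.

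Finally, $W_D\succeq(1-\varepsilon)\Pi_\Phi$ by the choice of $\phi$. Conjugating by $D^{1/2}$ proves the claim. ∎

**Lemma B.2 (Bizeul and Klartag, 2025; Bizeul, 2026).** Suppose the uniform distribution on a convex body $K\subset\mathbb R^d$ has mean zero and identity covariance. Then $K$ contains the unit ball. Its gauge $\|x\|_K=\inf\{u>0:x\in uK\}$ and its support function $h$ satisfy

$$\mathbb E\|g\|_K\le C\sqrt{\log(2d)},\qquad\mathbb Eh(g)\le Cd\sqrt{\log(2d)}.$$

These sharp forms appear in Bizeul (2026) and use Letwin's third-moment bound. Only part (a) of the theorem needs them. The earlier Corollary 1.7 of Bizeul and Klartag would give part (a) with $\log^3(2d)$ in place of $\log(2d)$.

**Lemma B.3 (Fractional design).** Suppose $s=S_m(W)>0$.

(a) If $m\ge Cd$, some $X\in K^T$ has $\omega(X^\top WX)\le Cd\log(2d)/\sqrt s$.

(b) If $m\ge Cd^2/\varepsilon^3$, some $X\in K^T$ has $\omega(X^\top WX)\le(1+C\varepsilon)d/\sqrt s$.

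*Proof.* In (a), set $\varepsilon=1/4$. Take $\Phi,n,p$ from Lemma B.1. Let $N$ be a $T\times d$ standard Gaussian matrix and $Z=n^{-1/2}\Phi^{1/2}N$. The rows of $Z$ are $z_t^\top=\sqrt{p_t}\,g_t^\top$, with each $g_t\sim N(0,I_d)$.

For a unit vector $v$, the variable $\|Zv\|^2$ is a weighted average of independent $\chi_1^2$ variables, with weights at most $1/n$. Since $n\ge Cd/\varepsilon^2$, Bernstein's inequality and a $1/4$-net give, with probability at least $0.9$,

$$\|Z^\top Z-I\|\le\varepsilon.\tag{5}$$

On this event $ZZ^\top\preceq(1+\varepsilon)\Pi_\Phi$. So every $X$ satisfies

$$X^\top WX\succeq\frac{1-\varepsilon}{1+\varepsilon}\,s\,M(X)^\top M(X),\qquad M(X)=\sum_tp_tg_tx_t^\top.\tag{6}$$

**Part (a).** Choose coordinates as in Lemma B.2. The gauge is then 1-Lipschitz. By Gaussian concentration, $\mathbb P(g\notin RK)\le(100d)^{-2}$ for some $R=C\sqrt{\log(2d)}$.

Set $x_t=g_t/R$ if $g_t\in RK$, and $x_t=0$ otherwise. Then

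$$R\,M(X)=Z^\top Z-\sum_tp_tg_tg_t^\top\mathbb 1\{g_t\notin RK\}.$$

By Cauchy–Schwarz, the last sum has expected trace at most $\sqrt3/100<1/40$. Its norm is thus at most $1/4$ with probability at least $0.9$. When (5) also holds, the symmetric matrix $M(X)$ is at least $I/(2R)$. Now (6) gives

$$\omega(X^\top WX)\le CR\,\mathbb Eh(g)/\sqrt s\le Cd\log(2d)/\sqrt s.$$

**Part (b), Step 1 (coordinates).** Translate so that $0$ is interior to $K$. Then $h\ge0$, and $\ell(B)=\mathbb Eh(Bg)$ is a norm on $d\times d$ matrices. Let $B_0$ maximize $|\det B|$ subject to $\ell(B)\le d$, and replace $K$ by $B_0^\top K$.

In the new coordinates, $\ell(I)=d$ and $|\det B|\le(\ell(B)/d)^d$ for all $B$. Hence $\det(I+uB)\le(1+u\ell(B)/d)^d$ for $u\ge0$. Differentiating at zero gives

$$\operatorname{tr}B\le\ell(B)\quad\text{for all }B.\tag{7}$$

**Step 2 (uniform concentration).** Define

$$\hat\ell(B)=\sum_tp_th(Bg_t)=\sum_t\sqrt{p_t}\,h(Bz_t).$$

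Its mean is $\ell(B)$. As a function of $N$, it is Lipschitz in Frobenius norm with constant $r_B/\sqrt n$, where $r_B=\max_{a\in K}\|B^\top a\|$. Since $h(Bg)\ge\max\{0,\langle B^\top a,g\rangle\}$, we have $r_B\le\sqrt{2\pi}\,\ell(B)$. Gaussian concentration yields

$$\mathbb P\big(|\hat\ell(B)-\ell(B)|>u\ell(B)\big)\le2e^{-nu^2/(4\pi)}.$$

Take $u=\varepsilon/3$ and a $u$-net of the unit sphere of $\ell$ with at most $(3/u)^{d^2}$ points. With probability at least $0.9$, we have $|\hat\ell-1|\le u$ on the whole net. Since $\hat\ell$ is sublinear, its maximum on the sphere is at most $(1+u)/(1-u)\le2$. Its minimum is then at least $1-3u$. Thus $\hat\ell\ge(1-\varepsilon)\ell$ everywhere.

**Step 3 (separation).** The set $\mathcal M=\{M(X):X\in K^T\}$ is compact and convex. By Step 2 and (7), every $B$ satisfies

$$\max_{M\in\mathcal M}\operatorname{tr}(BM)=\hat\ell(B)\ge(1-\varepsilon)\operatorname{tr}B.$$

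No hyperplane separates $(1-\varepsilon)I$ from $\mathcal M$, so $M(X)=(1-\varepsilon)I$ for some $X\in K^T$. The claim follows from (6) and $\mathbb Eh(g)=d$. ∎

Rounding errors can be much larger than the fractional signal. To handle them, we spend an $\varepsilon$ fraction of the rounds on independent exploration, from a distribution whose covariance dominates these errors.

**Lemma B.4 (Rounding under correlated noise).** If $m\ge C\varepsilon^{-2}d\log^2(2d)$, then for every $X\in K^T$ there is $\tilde X\in\mathcal A^T$ with

$$\tilde X^\top W\tilde X\succeq(1-\varepsilon)^3X^\top WX.$$

*Proof.* Scale so that $\|W\|=1$. Let $Q=W^{1/2}$ have columns $q_t$, and let $\Pi$ project onto the range of $QX$. We may assume $QX\ne0$. Put $\beta_t=\|\Pi q_t\|^2$ and $\beta=\sum_t\beta_t\in(0,d]$.

**Step 1 (sampling rule).** Choose distributions $\nu_t$ on $\mathcal A$ with means $x_t$. With $\rho$ from Lemma A.2, set

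$$\mu=\frac12\rho+\frac1{2\beta}\sum_t\beta_t\nu_t.$$

Choose affine coordinates in which $\mu$ has mean zero and covariance $I$. Since $Q\mathbf 1=0$, this changes neither $\Pi$ nor the claim.

In these coordinates $\operatorname{Cov}(\rho)\preceq2I$, so $K$ has diameter at most $\sqrt{8d}$. As $0\in K$, we obtain

$$\|a\|^2\le8d\ \ \text{for all }a\in K,\qquad\sum_t\beta_t\,\mathbb E_{\nu_t}aa^\top\preceq2\beta I.\tag{8}$$

Include each round in a set $J$ independently with probability $\varepsilon$. Independently draw $\tilde x_t\sim\mu$ for $t\in J$, and $\tilde x_t\sim\nu_t$ otherwise. Then $\mathbb E\tilde X=(1-\varepsilon)X$.

**Step 2 (error in the signal space).** Let

$$G=\Pi Q\tilde X-(1-\varepsilon)QX=\sum_t\Pi q_t(\tilde x_t-\mathbb E\tilde x_t)^\top.$$

In an orthonormal basis of the range of $\Pi$, the summands have size at most $d\times d$. By (8), their norms are at most $2\sqrt{8d}$, and the two variance parameters are at most $8d$ and $2d$. Lemma A.3 gives $\|G\|^2\le Cd\log^2(2d)$ with probability at least $0.9$.

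**Step 3 (gain outside the signal space).** By Chebyshev's inequality, $\sum_{t\in J}W_{tt}\ge\varepsilon m/2$ with probability at least $0.9$. Condition on such a $J$ and on the actions outside $J$.

Let $\Pi'$ project onto the orthogonal complement of the ranges of $QX$ and $\sum_{t\notin J}q_t\tilde x_t^\top$. Its corank is at most $2d$. Let $Q_J$ consist of the columns indexed by $J$. Then $A=Q_J^\top\Pi'Q_J$ satisfies

$$0\preceq A\preceq I,\qquad\operatorname{tr}A\ge\varepsilon m/2-2d\ge\varepsilon m/4.$$

Moreover, $\Pi'Q\tilde X=\Pi'Q_J\tilde X_J$, and the rows of $\tilde X_J$ are independent draws from $\mu$. By Lemma A.4, with conditional probability at least $0.9$,

$$\|\Pi'Q\tilde Xv\|^2\ge(\varepsilon m/8)\|v\|^2\quad\text{for all }v.$$

**Step 4 (combining the bounds).** All three events hold with probability at least $0.7$. We have $\Pi\Pi'=0$, and $\|x+y\|^2\ge(1-\varepsilon)\|x\|^2-\|y\|^2/\varepsilon$ for all $x,y$. Therefore

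$$\|Q\tilde Xv\|^2\ge(1-\varepsilon)^3\|QXv\|^2+\Big(\frac{\varepsilon m}8-\frac{Cd\log^2(2d)}\varepsilon\Big)\|v\|^2.$$

The last coefficient is nonnegative by the assumption on $m$. ∎

*Proof of Theorem 4.1.* Take $m=k/2$. By (1) and (3), $S_m(W)\ge S_k\ge H_k>0$. Apply Lemmas B.3, B.4 and A.1 in turn. Use $\varepsilon=1/4$ in part (a), and divide $\varepsilon$ by a sufficiently large constant in part (b). ∎

## C Proof of Proposition 4.2

Fix $j>k$, and let $Q$ have independent rows $q_t^\top$ with $q_t\sim N(0,I_j)$. Set $P=QQ^\top+I$ and let $T\to\infty$. All limits below hold almost surely.

Let $Y$ have rows $q_t^\top/\|q_t\|$. Then $Q^\top Y/T\to(\mathbb E\|q_1\|/j)I$. By (2), for sufficiently large $j$,

$$\liminf_TS_k/T^2\ge(j-k)(\mathbb E\|q_1\|)^2/j^2\ge1-\varepsilon.$$

Since $\sqrt{1-\varepsilon}>1-\varepsilon$, it remains to show that every design has width at least $(1-o(1))d/T$.

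The function $\ell(B)=\mathbb Eh(Bq_1)$ is a norm on $d\times j$ matrices. The uniform law of large numbers on its unit sphere gives $\sum_th(Bq_t)\le(1+o(1))T\ell(B)$, simultaneously for all $B$.

Fix $X\in K^T$, and put $U=Q^\top X$ and $\bar V=X^\top PX=U^\top U+X^\top X$. We may assume $\omega(\bar V)\le d/T$. Since $K$ contains a ball, $\|\bar V^{-1}\|=O(T^{-2})$, uniformly over such $X$. The matrix $B=\bar V^{-1}U^\top$ satisfies $BB^\top\preceq\bar V^{-1}$, so $\ell(B)\le\omega(\bar V)$. Consequently,

$$d-O(1/T)=d-\operatorname{tr}(\bar V^{-1}X^\top X)=\operatorname{tr}(BU)=\sum_t\langle x_t,Bq_t\rangle\le(1+o(1))T\,\omega(\bar V).$$

This is the required bound. ∎

## D Proof of Theorem 5.1

Choose coordinates in which $\rho$ has mean zero and identity covariance. Then $\|a\|^2\le d$ on $\mathcal A$, so

$$\mathbb Eh(g)\le\min\{d,\sqrt{2d\log|\mathcal A|}\}.$$

Apply Lemma A.4 to $W/\|W\|$. By (1) and (3), with probability at least $1-\delta$,

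$$V\succeq\tfrac12(\operatorname{tr}W)I\succeq\tfrac12H_mI.$$

The design is independent of the noise, so Lemma A.1 applies conditionally on each such design. On the remaining event, the regret is at most 2. ∎

## E Proof of Theorem 6.1

We use a Gaussian prior, as in Rusmevichientong and Tsitsiklis (2010).

**Step 1 (likelihood under adaptive sampling).** Condition on the learner's seed and on the actual covariance $\tilde\Sigma$. Row $t$ of the design $X=X(r)$ depends only on $r_1,\dots,r_{t-1}$. Multiplying the conditional densities of the rewards shows that $r$ has density

$$(2\pi)^{-T/2}(\det\tilde\Sigma)^{-1/2}\exp\big(-\tfrac12(r-X\theta)^\top\tilde\Sigma^{-1}(r-X\theta)\big).\tag{9}$$

Write $\bar V=X^\top\tilde\Sigma^{-1}X$.

**Step 2 (trimmed information).** Let $b=S_k$ in part (a) and $b=H_k$ in part (b). We claim that $\mathbb EH_k(\bar V)\le b$ for every $\theta\in\mathbb R^d$. In part (a), $\tilde\Sigma=\Sigma$ and the claim holds pathwise by (2).

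In part (b), let $E=\operatorname{diag}(\zeta)$ have independent uniform signs. Take $\eta=E\xi$ with an independent $\xi\sim N(0,\Sigma)$, so that $\tilde\Sigma=E\Sigma E$. Let $P'$ be $P$ with its top $k$ eigenvalues set to zero. By (1),

$$H_k(\bar V)\le\operatorname{tr}(X^\top EP'EX)=\sum_{s,t}P'_{st}\,\zeta_s\zeta_t\langle a_s,a_t\rangle.$$

Everything observed before round $t$ depends on the signs only through $\zeta_1,\dots,\zeta_{t-1}$. For $s<t$, the sign $\zeta_t$ is therefore independent of $(\zeta_s,a_s,a_t)$. The off-diagonal terms have mean zero, and the diagonal terms sum to at most $\operatorname{tr}P'=H_k$.

**Step 3 (Bayes regret).** Draw $\theta\sim N(0,\tau^2I)$ independently, with

$$\tau\sqrt d=\min\{0.01,\ d/\sqrt{20b}\}.$$

By (9), the posterior given the rewards, seed and covariance is Gaussian with covariance $(\tau^{-2}I+\bar V)^{-1}$. Its mean $\bar\theta$ therefore satisfies

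$$\mathbb E\|\bar\theta\|^2=\tau^2\,\mathbb E\sum_{i=1}^d\frac{\tau^2\lambda_i(\bar V)}{1+\tau^2\lambda_i(\bar V)}\le\tau^2(k+\tau^2b)\le0.55\,\tau^2d.$$

Also, $\mathbb E\|\theta\|\ge\mathbb E\|\theta\|_1/\sqrt d=\tau\sqrt{2d/\pi}$. The Bayes regret is thus

$$\mathbb E\|\theta\|-\mathbb E\langle\bar\theta,\hat a\rangle\ge\big(\sqrt{2/\pi}-\sqrt{0.55}\big)\tau\sqrt d\ge0.05\,\tau\sqrt d.$$

**Step 4 (bounded parameters).** The event $\|\theta\|>1$ contributes at most $2\mathbb E\|\theta\|^2\le0.02\,\tau\sqrt d$. Hence some $\|\theta\|\le1$, together with some $E$ in part (b), has regret at least $0.03\,\tau\sqrt d$. ∎

## F Proof of Theorem 6.3

**Step 1 (the covariance).** For $j\le T$, let $Q\in\mathbb R^{T\times j}$ have independent entries, uniform on $[-2,-1]\cup[1,2]$. Its last $j$ rows are almost surely linearly independent. With probability at least $1/2$, we have $\|Q\|^2\le C_0T$ for a universal integer $C_0$ (Vershynin, 2018, Theorem 4.4.5). Take $j=4C_0k$. The hypothesis on $T$ ensures $T\ge dj$.

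For $J\subset[T]$ of size $u\ge1$, the vector $Q^\top\mathbf 1_J/\sqrt u$ has independent coordinates with bounded sub-Gaussian norm. Its squared norm exceeds $C(j+x)$ with probability at most $e^{-x}$. Take $x=3u\log(eT/u)$ and apply a union bound. With probability at least $1-\sum_{u\ge1}e^{-2u}>3/4$,

$$\|Q^\top\mathbf 1_J\|^2\le C|J|\big(j+|J|\log(eT/|J|)\big)\quad\text{for all nonempty }J.$$

Fix a matrix $Q$ with all three properties. Put $P=QQ^\top+\gamma I$, with $\gamma\in(0,1]$ chosen below. Then

$$\mathbf 1_J^\top P\mathbf 1_J\le v:=\frac{CT^2\log d}{d^2}\qquad\text{whenever }|J|\le11T/d.\tag{10}$$

**Step 2 (the size of $S_k$).** We have $S_0\le T\|P\|\le CT^2$. Conversely, suppose $P\preceq D+L$ as in the definition of $S_k$.

At least $T/2$ indices satisfy $D_{tt}\le2\operatorname{tr}D/T$. Let $A$ be the corresponding principal submatrix of $QQ^\top$. It has rank at most $j$, norm at most $C_0T$ and trace at least $Tj/2$. Also $\lambda_{k+1}(A)\le2\operatorname{tr}D/T$. Therefore

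$$Tj/2\le kC_0T+2j\operatorname{tr}D/T,$$

which gives $S_k\ge T^2/8$.

**Step 3 (early rounds are uninformative).** Put $\Delta=\sqrt{\log d/(2v)}=cd/T\le1$. Let $\mathbb P_0$ and $\mathbb P_i$ be the laws under $\theta=0$ and $\theta=\Delta e_i$. Let $J_i$ be the set of rounds in which arm $i$ is pulled, and put $v_i=\mathbf 1_{J_i}^\top P\mathbf 1_{J_i}$.

By (9), the likelihood ratio of $\theta=xe_i$ against $\theta=0$ is $\mathcal L_i(x)=\exp(x\mathbf 1_{J_i}^\top Pr-x^2v_i/2)$. It satisfies

$$\mathcal L_i(\Delta)^2=\mathcal L_i(2\Delta)\,e^{\Delta^2v_i},\qquad\mathbb E_0\mathcal L_i(2\Delta)=1.\tag{11}$$

Let $P_{\rm early}$ be the inverse covariance of the first $T-j$ noise variables. Then $y^\top P_{\rm early}\,y=\min_z(y,z)^\top P(y,z)$. The last $j$ rows of $Q$ form an invertible matrix, so we can choose $z$ linear in $y$ with $Q^\top(y,z)=0$. Hence $\|P_{\rm early}\|\to0$ as $\gamma\to0$.

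Applied to the first $T-j$ rounds, (11) bounds the $\chi^2$-divergence of $\mathbb P_i$ from $\mathbb P_0$ by $\exp(\Delta^2T\|P_{\rm early}\|)-1$. Choose $\gamma$ so that the total variation distance on these rounds is at most $0.01$ for every $i$.

**Step 4 (identification fails).** Let $\mathcal E_i$ be the event that arm $i$ is pulled at most $10T/d$ times in the first $T-j$ rounds. At most $d/10$ of these events can fail at once. By Step 3,

$$\frac1d\sum_i\mathbb P_i(\mathcal E_i^c)\le0.11.$$

On $\mathcal E_i$ we have $|J_i|\le10T/d+j\le11T/d$, so $v_i\le v$ by (10). Cauchy–Schwarz and (11) now give

$$\frac1d\sum_i\mathbb P_i(\hat a=e_i,\ \mathcal E_i)\le\frac1d\sum_i\sqrt{\mathbb P_0(\hat a=e_i)\,e^{\Delta^2v}}\le\sqrt{\frac{e^{\Delta^2v}}d}=d^{-1/4}\le\frac12.$$

For some $i$, the recommendation is therefore wrong with probability at least $0.39$. The regret on that instance is at least $0.39\Delta\ge cd/\sqrt{S_k}$, by Step 2. ∎
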